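# Submodular Secretary Problem by Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Online markets often require irrevocable choices among items whose values overlap. In the *submodular secretary problem*, $n$ secretaries arrive in uniformly random order, and at most $k$ of them are hired on arrival so as to maximize a non-negative submodular function. Bateni, Hajiaghayi and Zadimoghaddam obtained competitive ratio $\frac{7}{1-1/e}\approx 11.07$ for monotone functions and $8e^2\approx 59.1$ in general. We give a short, self-contained proof of their theorem, with ratios $10$ and $20$ attained by a single algorithm. The non-monotone case follows from one observation: when each segment of the input is reversed, the algorithm hires a disjoint set. The only probabilities we compute concern the positions of two secretaries. Better ratios are known; the contribution is the simplicity of the proof.

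## 1 Introduction

A seller who meets buyers one at a time must answer each offer before seeing the next. The classic *secretary problem* is the basic model of this situation. Applicants arrive in random order, only one can be hired, and a suitable stopping rule finds the best with probability at least $1/e$ [4].

When a team is hired, the skills of its members may overlap. Let $S$ be a set of $n$ secretaries, and let $f:2^S\to\mathbb{R}_{\ge 0}$ be *submodular*, that is,
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq S. \tag{1}$$
Write $f(a\mid A):=f(A\cup\{a\})-f(A)$ for the *marginal value* of $a$. Applying (1) to $A\cup\{a\}$ and $B$ gives
$$f(a\mid A)\ge f(a\mid B)\qquad\text{whenever }A\subseteq B\text{ and }a\notin B. \tag{2}$$
We call $f$ *monotone* if no marginal value is negative. We do not assume $f(\emptyset)=0$.

In the *submodular secretary problem* [2, 9], the algorithm knows $n$ and $k\ge1$, and sees the secretaries in uniformly random order. It may query $f$ on sets of secretaries who have already arrived. It must hire or reject each one on arrival, and may hire at most $k$. It is *$c$-competitive* if the hired set $T$ satisfies $c\cdot\mathbf{E}[f(T)]\ge\max_{|A|\le k}f(A)$. The main theorem of Bateni, Hajiaghayi and Zadimoghaddam [2, Theorem 1] gives $c=\frac{7}{1-1/e}$ for monotone $f$ and $c=8e^2$ for general $f$.

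**Background on the submodular secretary problem.** Gupta et al. [9] obtained a constant ratio independently of [2]. For monotone functions, Feldman, Naor and Schwartz [6] lowered the ratio to about $5.88$, and Kesselheim and Tönnis [10] lowered it further. Fujii [8] obtained about $9.31$ without monotonicity. Recently Abdi et al. [1] reached the optimal ratio $e$ for monotone functions and, by a computer-assisted proof, a ratio below $3.1$ in general.

The simplest earlier proof of the full theorem that we know is Fujii's, and it is the closest to ours. It passes to continuous arrival times and adds a randomized step to the classic stopping rule. It then shows, by integrating over arrival times, that the modified rule hires the best candidate with probability at least $1/e$ and every candidate with probability at most $1/e$. Finally it invokes two sampling lemmas. One, due to Feige, Mirrokni and Vondrák [5], bounds the value of a random part of the optimum. The other, due to Buchbinder et al. [3], turns the upper bound on hiring probabilities into a bound on the loss from non-monotonicity.

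**Our results and techniques.** We prove the following statement. It implies the theorem of [2], since $10<\frac{7}{1-1/e}$ and $20<8e^2$.

**Theorem 1.** *For all $n$ and $k$, Algorithm 1 below is $20$-competitive for every non-negative submodular function, and $10$-competitive if the function is also monotone. It makes at most $n+1$ value queries.*

We prove Theorem 1 in Section 2, using no outside result. The algorithm cuts the stream into $k$ segments and hires only in the second half of each. A greedy argument bounds $f(R'\cup T)$, where $R'$ is a large part of the optimum, and this settles the monotone case. In general, adding $T$ may destroy the value of $R'$. By (1), however, two disjoint sets cannot both do so. Reversing every segment gives an equally likely input on which the algorithm hires a set disjoint from $T$, and this finishes the proof.

The reversal is the new step. It removes the need for the lemma of Buchbinder et al., and with it the modified stopping rule, its two-sided analysis and continuous time. The price is a weaker ratio than Fujii's.

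The other ingredients are known. The segments and the comparison with one optimal secretary per segment come from [2]. Our monotone analysis is a cruder form of those in [6, 8]. It combines the standard argument for the sampling bound of [5], the greedy argument of Fisher, Nemhauser and Wolsey [7], and the folklore stopping rule that observes half of the candidates. Applying (1) to two disjoint solutions is also a known idea. Bateni et al. obtain such solutions by tossing a coin between the two halves of the stream, and Gupta et al. [9, Section 4.2.1] by coupling randomized modes of their algorithm. Here the second solution exists only in the analysis, so the non-monotone case needs no second algorithm and no further estimate.

In Section 3 we note that no random bits are needed when $n\ge2k$ and a fixed order is available for breaking ties.

## 2 The submodular secretary problem

### 2.1 Algorithm

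We may assume that $n=2kl$ for an integer $l\ge1$. Otherwise, as in [2], we insert fewer than $2k$ dummy secretaries at uniformly random positions and let $f$ ignore them. The order remains uniform, and the optimum and the assumptions on $f$ are preserved.

Cut the stream into $k$ consecutive *segments* $S_1,\dots,S_k$, each of length $2l$. Ties are broken by a fixed linear order on the secretaries. If none is given, we use independent random priorities and condition on them throughout.

> **Algorithm 1** Half-Segment Algorithm
>
> **Input:** A randomly ordered stream with segments $S_1,\dots,S_k$, and a value oracle for $f$.
>
> **Output:** A set of at most $k$ secretaries.
>
> Let $T_0\leftarrow\emptyset$. For $i=1,\dots,k$:
>
> 1. Rank the members of $S_i$, as they arrive, by their marginal values $f(\,\cdot\mid T_{i-1})$.
> 2. Reject the first half of $S_i$.
> 3. In the second half, hire the first secretary, if any, who outranks the entire first half and has positive marginal value.
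> 4. Let $T_i$ be the set hired so far.
>
> Output $T_k$.

Dummies have marginal value zero and are never hired. The algorithm queries $f(\emptyset)$, and then $f(T_{i-1}\cup\{a\})$ once for each real secretary $a\in S_i$. This is the query bound of Theorem 1.

### 2.2 Analysis

Let $\pi$ be the arrival order and $T=T(\pi):=T_k$ the output. Fix an optimal set $R$, with $|R|\le k$. Let $R'$ consist of the earliest member of $R$ in each segment that meets $R$. Define
$$g_i:=\max\Big\{0,\ \max_{a\in S_i}f(a\mid T_{i-1})\Big\},\qquad \Phi(\pi):=f(T)+\sum_{i=1}^k g_i .$$
Thus $g_i$ is the largest gain on offer in segment $i$.

#### 2.2.1 Monotone submodular

The three lemmas of this section hold for every non-negative submodular $f$. Monotonicity enters only in the final display. We first show that $R'$ keeps half of the optimal value.

**Lemma 2.** $\mathbf{E}[f(R')]\ge f(R)/2$.

*Proof.* We may assume $R\neq\emptyset$. A secretary $r\in R$ is missing from $R'$ only if another member of $R$ precedes her in her segment. Any given member does so with probability $\frac12\cdot\frac{2l-1}{2kl-1}\le\frac1{2k}$. By the union bound, $p:=\Pr[r\in R']\ge\frac12$, and by symmetry $p$ does not depend on $r$.

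List $R$ as $r_1,r_2,\dots$ in an order fixed in advance. Building up $R'$ in this order and using (2), we get
$$f(R')\ge f(\emptyset)+\sum_{j:\,r_j\in R'}f(r_j\mid\{r_1,\dots,r_{j-1}\}).$$
The right side has expectation $f(\emptyset)+p\,[f(R)-f(\emptyset)]\ge p\,f(R)$. ∎

The next lemma involves no randomness.

**Lemma 3.** *For every order $\pi$ and every set $X$ with at most one member in each segment of $\pi$, we have $f(X\cup T(\pi))\le\Phi(\pi)$.*

*Proof.* Add the members of $X\setminus T$ to $T$ one at a time. The member from $S_i$, if there is one, joins a superset of $T_{i-1}$. By (2), she raises the value by at most $g_i$. The unused terms $g_i$ are non-negative. ∎

It remains to show that the algorithm collects a quarter of the gains on offer.

**Lemma 4.** $\mathbf{E}[\Phi(\pi)]\le5\,\mathbf{E}[f(T)]$.

*Proof.* Condition on the stream before segment $i$ and on the set $S_i$. This fixes $T_{i-1}$, $g_i$ and the ranking of $S_i$, and leaves the order within $S_i$ uniform. With probability $\frac12\cdot\frac{l}{2l-1}\ge\frac14$, the top-ranked secretary is in the second half and the runner-up is in the first. Then only the top-ranked secretary outranks the entire first half, so $f(T_i)-f(T_{i-1})=g_i$. This difference is never negative, and hence
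$$\mathbf{E}[g_i]\le4\,\mathbf{E}[f(T_i)-f(T_{i-1})].$$
Summing over $i$ and using $f(\emptyset)\ge0$ gives $\sum_i\mathbf{E}[g_i]\le4\,\mathbf{E}[f(T)]$. ∎

*Proof of Theorem 1 for monotone $f$.* Monotonicity and the three lemmas give
$$\tfrac12f(R)\le\mathbf{E}[f(R')]\le\mathbf{E}[f(R'\cup T)]\le\mathbf{E}[\Phi(\pi)]\le5\,\mathbf{E}[f(T)].\qquad∎$$

#### 2.2.2 Non-monotone submodular

Only the step $f(R')\le f(R'\cup T)$ has to be replaced.

*Proof of Theorem 1 for general $f$.* Let $\bar\pi$ be the order obtained from $\pi$ by reversing every segment. This exchanges the two halves of each segment. Since the algorithm hires only in second halves, $T(\pi)$ and $T(\bar\pi)$ are disjoint. Keeping $R'$ as defined from $\pi$, we see that $R'\cup T(\pi)$ and $R'\cup T(\bar\pi)$ intersect exactly in $R'$.

The two orders have the same segments as sets, so Lemma 3 applies to $R'$ in both. Together with (1) and $f\ge0$, it gives
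$$f(R')\le f(R'\cup T(\pi))+f(R'\cup T(\bar\pi))\le\Phi(\pi)+\Phi(\bar\pi).$$
Reversal is a bijection on orders, so $\bar\pi$ is also uniformly random. By Lemmas 2 and 4,
$$\tfrac12f(R)\le\mathbf{E}[f(R')]\le2\,\mathbf{E}[\Phi(\pi)]\le10\,\mathbf{E}[f(T)].\qquad∎$$

## 3 Conclusions and further results

The rejected half of each segment serves two purposes. It sets the standard for hiring, and it contains the second solution that controls non-monotonicity. Consequently Algorithm 1 uses random bits only for padding and, possibly, for ties. The padding can usually be dropped.

**Theorem 5.** *Suppose $n\ge2k$, and a linear order on $S$, fixed before the random arrival order is drawn, is available for breaking ties. Then a deterministic algorithm achieves the guarantees of Theorem 1.*

*Proof.* Use no dummies, and cut the stream into $k$ segments of lengths $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Each length $s$ satisfies $1\le s-1\le(n-1)/k$. Run Algorithm 1, taking the first $\lceil s/2\rceil$ positions of a segment as its first half. The analysis used the segment lengths in three places.

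- In Lemma 2, two given secretaries share a segment with probability at most $\max_s\frac{s-1}{n-1}\le\frac1k$. So a given one precedes the other in a common segment with probability at most $\frac1{2k}$.
- In Lemma 4, the favorable event has probability $\frac{\lfloor s/2\rfloor\lceil s/2\rceil}{s(s-1)}\ge\frac{s^2-1}{4s(s-1)}\ge\frac14$.
- In Section 2.2.2, reversal moves the last $\lfloor s/2\rfloor$ positions of a segment into its first half, so $T(\pi)$ and $T(\bar\pi)$ are still disjoint.

The rest of the proof is unchanged. ∎
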